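# How Many Candidates Can One Benchmark Judge? Reliable Self-Improvement Without Counting Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is judged on one fixed benchmark can overfit it through promotion decisions alone. Sun et al. (2026) prevent false promotions by a union bound over decision histories. The gain their test can detect grows with the number of rounds, the number of candidates and the square root of the number of promotions. We give a deterministic gate, TRELLIS, with the same simultaneous validity under the same assumptions, whose detection threshold does not involve the number of rounds or candidates. Up to logarithms, its leading term is the entropy integral of the candidates actually proposed against the current system, as if they had been fixed in advance. Suppose these candidates have VC dimension at most $v$ for each incumbent. With $n$ tasks, $p$ promotions and disagreement probability $d$, the threshold is then $\tilde O(\sqrt{dv/n}+(p+1)v/n)$. We prove that both terms are necessary for every gate. With a suitable promotion margin, the threshold stays at $\tilde O(\sqrt{v/n})$ over an infinite run. The gate also certifies at least half of the true cumulative improvement.

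## 1 Introduction

In a self-improvement loop, a proposer modifies the current system and a gate decides which modifications to keep. When the gate reuses one evaluation set, later candidates depend on that set through earlier decisions.

Sun et al. (2026) control this dependence with a gate called REUSE. Their Theorem 1 shows that, with probability at least $1-\alpha$, all promotions are true improvements and a running certificate bounds total progress from below. Consider round $t$, with $K$ candidates per round and $p$ earlier promotions. Their Proposition 1 identifies the detection threshold there as

$$\sqrt{2d\,\mathcal L_{t,p}/n},\qquad \mathcal L_{t,p}=\ln\binom{t-1}{p}+(p+1)\ln K+O(\ln(2t/\alpha)),$$

where $d$ is the probability that the candidate and the incumbent disagree on a task. This threshold has three costs.

- **Every candidate is charged in full.** A near-copy of a rejected candidate costs as much as an unrelated one.
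- **The benchmark expires.** The threshold diverges with $t$, even when nothing is promoted.
- **Promotions multiply the sampling error.** The threshold grows at least like $\sqrt p$ when $K\ge2$.

The strongest related result we know is the adaptive estimator of Gribelyuk et al. (2026). Used as a gate, it removes the third cost while $tK$ is at most about $n$. Its guarantee still counts every query. We remove the first two costs, and at the same time move the third into an additive term of order $1/n$.

Our contributions are as follows.

- We construct a deterministic gate whose threshold depends on the complexity of the realized candidates and not on their number (Theorem 1). It is given no horizon, model class or complexity bound.
- For VC dimension $v$ per incumbent, we obtain the threshold $\tilde O(\sqrt{dv/n}+(p+1)v/n)$ (Proposition 1). The class of all systems the search could reach may have infinite VC dimension.
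- We show that this rate is optimal up to logarithms, including among randomized gates (Theorem 2).

## 2 Methodology and Theoretical Guarantees

This section defines the gate and states its guarantees. All proofs are in Appendix A. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides powers of $\ln(2n/\alpha)$. Neither hides any dependence on $t$ or $K$.

### 2.1 Setting and objective

We use the pass/fail setting of Sun et al. A system $A$ has score $s(A,W)\in\{0,1\}$ on a task $W\sim Q$. Write

$$V(A)=\mathbb E\,s(A,W),\qquad \Delta(B,A)=V(B)-V(A),\qquad \operatorname{dis}(B,A)=\mathbb P\big(s(B,W)\ne s(A,W)\big).$$

In round $t$ the proposer submits $K$ candidates against the incumbent $A_{t-1}$. The decision $y_t\in\{0,\dots,K\}$ names the candidate that becomes $A_t$, and $y_t=0$ keeps the incumbent. Let $p_t$ count the promotions through round $t$. *Epoch* $q$ consists of the rounds with $p_{t-1}=q$. Let $\xi$ collect the proposer's randomness, its development data and $A_0$.

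**Assumption 1 (Independent evaluation set).** The tasks $S=(W_1,\dots,W_n)$ are i.i.d. from $Q$ and independent of $\xi$.

**Assumption 2 (Decision-only feedback).** The candidates of round $t$ are functions of $(\xi,y_{1:t-1})$. For each fixed history, their scores and that of $A_0$ are jointly measurable in $\xi$ and the task.

We want every promotion to gain more than a chosen margin $\gamma\ge0$. We also want a promotion in every round that contains a sufficiently good candidate.

Two classical quantities measure the complexity of a family $\mathcal B$ of systems. Let $M(\mathcal B,r)$ be the largest size of a subfamily whose pairwise disagreements all exceed $r$. The *entropy integral* and the *annealed entropy* are

$$\mathcal E(\mathcal B,d)=\int_0^{\sqrt d}\sqrt{\ln M(\mathcal B,x^2)}\,dx,\qquad H(\mathcal B,m)=\ln\mathbb E\,\big|\{(s(B,W'_i))_{i\le m}:B\in\mathcal B\}\big|.$$

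The expectation is over $m$ fresh tasks, with $\mathcal B$ held fixed.

Let $\mathcal B_t$ consist of $A_{t-1}$ and the candidates submitted in its epoch through round $t$. This family is random and depends on $S$. Put

$$G=\log_2(2n),\qquad \lambda_q=\ln\frac{50(q+1)^2G^4}{\alpha},$$

$$\Lambda_t=\max_{t'\le t}\,(q+1)\Big[H\big(\mathcal B_{t'},\lfloor n/(q+1)\rfloor\big)+\lambda_q\Big],\qquad\text{where } q=p_{t'-1}.$$

The gate uses $\lambda_q$. The quantities $\mathcal E$, $H$ and $\Lambda_t$ appear only in its analysis.

### 2.2 TRELLIS

The gate arranges the candidates of each epoch in a tree according to their similarity. It estimates the gain along each edge and sums these estimates along the path to the incumbent.

**Dividing the benchmark.** Fix the following disjoint parts of $S$.

- For each epoch $q\ge0$, a *probe* $T_q$ of size $m_q=\lfloor n/(5(q+2)\ln^2(q+2))\rfloor$.
- For each *stage* $k\ge2$, a group of $k+2$ blocks, each of size $N_k=\lfloor n/(k+2)^3\rfloor$.

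The probes use at most $n/2$ tasks and the blocks at most $n/3$. A probe serves for one epoch and only measures similarity. The blocks are reused across epochs.

**The tree.** In epoch $q$, let $\rho(B,B')$ be the number of tasks in $T_q$ on which $B$ and $B'$ differ. The tree starts with the incumbent as its root, which has *scale* $\infty$.

A candidate at distance zero from an existing node is not inserted. Any other candidate $B$ becomes a node. Its scale is the least integer $\nu\ge0$ for which some existing node $B'$ of scale greater than $\nu$ has $\rho(B,B')<4^{\nu+1}$. Its parent is the root if the root is such a node, and otherwise the earliest such node. Every finite scale is at most $\log_4n$.

**The estimators.** Each stage $k$ has its own estimator, with budget $b=2^k$ and block size $N=N_k$. Call its blocks $S_*,S_0,\dots,S_k$, and write $P_*,P_0,\dots,P_k$ for their empirical means. It keeps correction functions $w_1,\dots,w_k$, initially zero.

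A query is a function $f$ with values in $\{-1,0,1\}$, together with a label that has a cost $L$. Set

$$\sigma^2=P_*f^2+\frac bN,\qquad \tau=130\Big(\sigma\sqrt{\frac LN}+\frac bN\Big),\qquad \eta=\frac{130L}{N\tau}. \tag{1}$$

For each *level* $j=1,\dots,k$ in turn, consider the residual

$$(P_j-P_{j-1})f-P_0(w_jf).$$

While its absolute value exceeds $\tau$, add $\pm\eta f$ to $w_j$, using the sign of the residual. Each update is charged $L$. The estimator halts if an update would bring its lifetime charge above $b$. Otherwise it returns the estimate and radius

$$a=P_0f+\sum_{j=1}^kP_0(w_jf),\qquad r=(k+1)\tau. \tag{2}$$

The residuals telescope, so $|a-P_kf|\le k\tau$. We will show that level $k$ is, with high probability, never updated. Its block then behaves like an unused sample.

**Algorithm 1: TRELLIS at round $t$.** Let $p=p_{t-1}$. For $q<p$, let $i_q$ be the final number of non-root nodes in epoch $q$. The root has $\hat\Delta=R=0$, and $C_0=0$. Process the candidates $B$ in order.

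1. If $B$ is at distance zero from a node, reject it. Otherwise insert it, with scale $\nu$ and parent $B'$.
2. Let $i_p$ be the current number of non-root nodes and $u$ the current number of nodes of scale $\nu$. Give $B$ the label $(p,\nu,u)$ and set
$$L=\lambda_p+2\ln u,\qquad c=2\sum_{q=0}^p(\lambda_q+2\ln i_q),\qquad k=\lceil\log_2c\rceil .$$
3. Send $f=s(B,\cdot)-s(B',\cdot)$ to stage $k$ and receive $(a,r)$. If $2^k>N_k$ or the estimator halts, reject this and all later candidates.
4. Set $\hat\Delta(B)=\hat\Delta(B')+a$ and $R(B)=R(B')+r$.
5. If $\hat\Delta(B)>\gamma+3R(B)$, promote $B$, set $C_t=C_{t-1}+\hat\Delta(B)-R(B)$, and end the round.

If nothing is promoted, set $y_t=0$ and $C_t=C_{t-1}$.

**Theorem 1 (Simultaneous validity, progress and power).** *There is a universal constant $c_0$ with the following property. Let $n\ge1$, $\alpha\in(0,1)$ and $\gamma\ge0$. Under Assumptions 1 and 2, with probability at least $1-\alpha$, the following hold for all $t\ge1$.*

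*(a) If $y_t\ne0$, then $\Delta(A_t,A_{t-1})>\gamma$.*

*(b) $C_t\le V(A_t)-V(A_0)\le2C_t$.*

*(c) Round $t$ ends in a promotion if one of its candidates $B$ has $\Delta(B,A_{t-1})>\Delta_{\min}$. Here $d=\operatorname{dis}(B,A_{t-1})$, $p=p_{t-1}$, and*

$$\Delta_{\min}=\gamma+c_0(\ln\Lambda_t)^{5/2}\,\frac{\mathcal E(\mathcal B_t,d)+\sqrt{d\lambda_p}}{\sqrt n}+c_0(\ln\Lambda_t)^6\,\frac{\Lambda_t}{n}. \tag{3}$$

For $\gamma=0$, part (a) and the first inequality in (b) are the conclusions of Theorem 1 of Sun et al. Part (c) covers the candidates of the actual adaptive run, in all rounds at once. Their power result concerns comparisons fixed independently of $S$.

**Proposition 1 (Minimum detectable improvement).** *The quantity $\min\{1,\Delta_{\min}\}$ satisfies the following bounds.*

*(a) Suppose that in each epoch the score functions of the candidates have VC dimension at most $v\ge1$. Then it is at most*

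$$\gamma+\tilde O\Big(\sqrt{\frac{dv}{n}}+\frac{(p+1)v}{n}\Big).$$

*(b) In case (a) with $\gamma=\sqrt{v/n}$, it is $\tilde O(\sqrt{v/n})$ for all $t$, on the event of Theorem 1.*

*(c) For an arbitrary proposer, the bound in (a) holds with $\ln(tK+1)$ in place of $v$. If every member of $\mathcal B_t$ is within disagreement $r$ of one of $J$ systems, the square-root term can be replaced by*

$$\sqrt{\frac{d\ln(2J)}n}+\sqrt{\frac{r\ln(tK+1)}n}.$$

Both terms in part (a) are needed.

**Theorem 2 (Lower bound for all gates).** *Let $n,p,v,K\ge1$ be integers with $p^2v\le n$, and let $pv/n\le d\le1$. Consider any gate. It may be randomized, and it may inspect the tasks and the descriptions of the candidates. There is an instance satisfying Assumptions 1 and 2, with VC dimension at most $v$ in each epoch, on which the following has probability at least $1/4$. Before completing $p$ true promotions, the gate either promotes a candidate with non-positive gain, or promotes nothing in a round containing a candidate with disagreement at most $d$ and gain at least*

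$$\frac1{128}\Big(\sqrt{\frac{dv}n}+\frac{pv}n\Big).$$

## 3 Comparison of Guarantees

The table lists thresholds for $d=1$ and $\gamma=0$, omitting powers of $\ln(2n/\alpha)$. One can always take $v\le\log_2(2tK)$.

| Gate | Threshold | Free of $t$ and $K$ |
|---|---|---|
| REUSE | $\sqrt{\mathcal L_{t,p}/n}$ | no |
| Gribelyuk et al. (2026, Theorem 1.2), applied to every comparison | $(n^{-1/2}+\sqrt{tK}/n)\operatorname{polylog}(tK)$ | no |
| A new block for each epoch, with uniform convergence | $\sqrt{(p+1)v/n}$ | yes |
| TRELLIS | $\sqrt{v/n}+(p+1)v/n$ | yes |

For example, take a fine sweep over a family with $v=O(1)$, and let $\ln(tK)=n^{1/2}$ and $p=n^{1/4}$. The threshold of REUSE has order $n^{-1/8}$. A Bonferroni correction gives $n^{-1/4}$ even if adaptivity is ignored. Using a new block for each epoch gives $\tilde O(n^{-3/8})$, and TRELLIS gives $\tilde O(n^{-1/2})$.

These comparisons concern rates, and we report no experiments. Our constants are large, so REUSE is preferable at the sample sizes of its own experiments. Appendix A.6 combines the two gates while preserving the first-order threshold of REUSE.

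## 4 Related Work

**Self-improvement and benchmark reuse.** The setting, and the counting of possible histories, come from Sun et al. (2026). Description-length arguments go back to Dwork et al. (2015) and Blum and Hardt (2015). Bertran et al. (2026) and Chatterjee (2026) apply them to agents. Hardt (2017) uses noise to obtain leaderboard error $n^{-2/5}$, up to logarithms of $n$ and of the number of submissions.

**Adaptive estimation.** Gribelyuk et al. (2026) answer $m$ adaptive queries to accuracy $\varepsilon$ with $(\sqrt m/\varepsilon+\varepsilon^{-2})\operatorname{polylog}(m/(\varepsilon\alpha))$ samples. We take from them the idea of a hierarchy of blocks in which corrections become geometrically rarer. Their analysis uses differential privacy. Our estimator is deterministic and is analyzed by counting records of corrections. It gives each query its own variance and cost, which is what allows chaining.

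**Complexity in place of counting.** Mania et al. (2019) use model similarity to sharpen union bounds. Cummings et al. (2016) handle adaptively chosen VC classes through sample compression. De Stefani and Upfal (2019) propose stopping an analysis according to the Rademacher complexity of its queries. Their argument conditions only on whether earlier answers were accurate, whereas our proposer may use the decisions arbitrarily.

Building a cover from a small separate sample is a device from semi-private learning (Beimel et al., 2013; Alon et al., 2019). Our tree is a variant of the cover tree (Beygelzimer et al., 2006), and summing over its scales is chaining (Dudley, 1967).

**Lower bounds.** The proof of Theorem 2 combines known ideas: tracing through thresholds (Bun et al., 2015), products of thresholds (Nachum et al., 2018), and the masking and removal of traced points (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Lemma A4 is due to Gravin et al. (2022).

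## 5 Discussion

A benchmark can support a search of unlimited length when the modifications proposed between consecutive promotions have bounded complexity. Measuring similarity needs far fewer tasks than measuring small gains. The gate can therefore afford a new probe after each promotion, while the larger blocks are reused.

Our bounds match only up to logarithms, and we have not optimized their exponents. The lower bound $pv/n$ uses a very large number of candidates. It does not exclude a smaller additive term in a guarantee that is allowed to depend on $tK$.

## A Proofs and Additional Theory

We write $Qf$ for the population mean of $f$. Given $\xi$, only countably many systems can appear, so Assumption 2 makes all events below measurable.

### A.1 Accuracy of one estimator

Fix a countable set of labels with costs $L(\ell)$, and let $\theta=\sum_\ell e^{-L(\ell)}$. An *analyst* is a deterministic rule that, given the earlier answers, submits another labelled query or stops. Call it *$b$-bounded* if the following hold, whatever answers it receives.

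- It can produce at most $e^b$ non-empty query sequences in total, with prefixes counted separately.
- It never repeats a label.
- Every label it uses has $2\le L\le b/2$.

**Lemma A1.** *Let $k\ge2$, $b=2^k$ and $N\ge1$. Run the stage-$k$ estimator against a $b$-bounded analyst fixed independently of its blocks. With probability at least $1-8k^2\theta$, the estimator never halts and every answer satisfies*

$$|a-Qf|\le r\lesssim k\Big(\sqrt{\frac{L\,Qf^2}N}+\frac bN\Big).$$

*Proof.* We may assume that $8k^2\theta<1$ and that at least one query is asked. In particular $e^{-b}\le\theta$. Put $D_j=P_j-P_{j-1}$.

Let $P$ be a block mean, and fix functions $\psi$ and $w$ with $0\le\psi\le M$ and $|w|\le1$. Each of the following fails with probability at most $e^{-x}$:

$$Q\psi\le2P\psi+\frac{2Mx}N,\qquad P\psi\le2Q\psi+\frac{Mx}N,\qquad D_jw\le\frac{Qw^2}4+\frac{8x}N. \tag{4}$$

All three follow from the exponential Markov inequality. The first two use $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$. For the third, $X=w(W)-w(W')$ is symmetric, so $\mathbb Ee^{X/8}\le1+\mathbb EX^2/64\le e^{Qw^2/32}$.

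*Step 1: variances.* At most $e^b$ functions can be queried. Apply (4) to their squares with $x=2b$. Outside an event of probability $3e^{-b}\le3\theta$, all of them satisfy

$$Qf^2\le4\sigma^2,\qquad P_0f^2\le10\sigma^2,\qquad \sigma^2\le2Qf^2+3b/N. \tag{5}$$

The last inequality and $L\le b$ give the stated bound on $r$. The remaining probability bounds are conditional on $S_*$. Thus $\tau$ and $\eta$ are fixed functions of the query. By (1), $\eta\le L/b$.

*Step 2: counting updates.* Describe an update by its label, level and sign. A *record* $\omega$ is a non-empty finite list of such triples whose total cost $|\omega|$ is at most $b$. We have

$$\sum_\omega e^{-|\omega|}\le\sum_{i\ge1}(2k\theta)^i\le4k\theta. \tag{6}$$

At any moment of the run, let $\beta_j$ be the total charge at level $j$, and let $\bar\beta_j=\sum_{i\ge j}\beta_i$.

Take a possible query sequence and a single-level record whose labels occur in it. They determine a function $w=\sum\pm\eta f$, with $\|w\|_\infty\le|\omega|/b\le1$. Apply the first bound of (4) to $w^2$ on $S_0$, with $M=(|\omega|/b)^2$. Apply the third to $D_1w$. In both, take $x=b+|\omega|\le2b$. Outside an event of probability $8k\theta$, at every moment and for every $j$,

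$$NQw_j^2\le2NP_0w_j^2+4\beta_j,\qquad ND_1w_1\le\tfrac14NQw_1^2+16b. \tag{7}$$

*Step 3: a smaller count at higher levels.* Fix $j\ge2$ and condition also on $S_0,\dots,S_{j-2}$. Given a record $\omega$ of updates at levels $j-1$ and above, replay the interaction as follows. Run levels $1,\dots,j-2$ normally. At the other levels, make exactly the updates that $\omega$ lists for the current label. Keep the halting rule, and answer by (2).

This replay uses only the blocks on which we conditioned. Its final value of $w_j$ is therefore a fixed function $w^\omega$, with $|w^\omega|\le1$. Apply (4) to $D_jw^\omega$ with $x=|\omega|$, and sum using (6).

Suppose $\omega$ is the true record at these levels at some moment. The replay agrees with the true run up to that moment. It never changes $w_j$ afterwards, because labels do not repeat. Hence, outside an event of probability $4k\theta$, at every moment

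$$ND_jw_j\le\tfrac14NQw_j^2+8\bar\beta_{j-1}. \tag{8}$$

When the relevant record is empty, (7) and (8) are trivial.

*Step 4: the charges decay.* Work on the event where (5), (7) and (8) hold. By (1) and (5), $\eta P_0f^2\le\tau$. An update at level $j$ therefore increases $D_jw_j-\frac12P_0w_j^2$ by

$$\eta\,|D_jf-P_0(w_jf)|-\tfrac12\eta^2P_0f^2\ge\tfrac12\eta\tau=\frac{65L}N.$$

Summing gives $65\beta_j\le ND_jw_j-\frac12NP_0w_j^2$. Together with (7) and (8), this yields

$$\beta_1\le b/4,\qquad \beta_j\le\bar\beta_{j-1}/8\quad(2\le j\le k).$$

We claim that $\bar\beta_{j+1}\le\bar\beta_j/2$ for $1\le j\le k$. This is clear for $j=k$. If it holds for some $j\ge2$, then $\bar\beta_j\le2\beta_j\le\bar\beta_{j-1}/4$, so it holds for $j-1$. Consequently

$$\bar\beta_1\le2\beta_1\le b/2,\qquad \beta_k\le2^{1-k}\bar\beta_1\le1.$$

An update costs at most $b/2$, so the estimator never halts. An update costs at least $2$, so level $k$ is never updated.

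*Step 5: the last block.* Consider the run with level $k$ switched off. Its queries are independent of $S_k$ and have distinct labels. By Bernstein's inequality, outside an event of probability $2\theta$, all of them satisfy

$$|P_kf-Qf|\le\sqrt{2L\,Qf^2/N}+4L/(3N).$$

By (5), the right side is at most $\tau$. By Step 4, this run coincides with the true one. Since $|a-P_kf|\le k\tau$, we obtain $|a-Qf|\le r$.

The failure probabilities sum to $(3+8k+4k(k-1)+2)\theta\le8k^2\theta$. ∎

### A.2 Accuracy of the probes

**Lemma A2.** *With probability at least $1-\alpha/2$, the following holds in every round $t$ whose epoch $q$ has $m=m_q\ge1$. Put $h=H(\mathcal B_t,\lfloor n/(q+1)\rfloor)+\lambda_q$. Then $\mathcal B_t$ has at most $e^{2h}$ outcome patterns on $T_q$, and all $B,B'\in\mathcal B_t$ satisfy*

$$m\operatorname{dis}(B,B')\le3\rho(B,B')+8h,\qquad \rho(B,B')\le3m\operatorname{dis}(B,B')+8h. \tag{9}$$

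*Proof.* We begin with Vapnik–Chervonenkis symmetrization for a fixed countable family $\mathcal F$. Let $\rho'$ be the distance on an independent copy of the probe. Taking suprema over pairs in $\mathcal F$, put

$$X=\sup(m\operatorname{dis}-3\rho),\qquad Y=\sup(\rho'-3\rho).$$

Jensen's inequality gives $\mathbb Ee^{X/4}\le\mathbb Ee^{Y/4}$.

Fix the $2m$ tasks, and let $\Pi$ be the number of patterns of $\mathcal F$ on them. Swap the two tasks in each position independently with probability $1/2$. For a fixed pair of systems, each position contributes to the mean of $e^{(\rho'-3\rho)/2}$ a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. So the mean of $e^{Y/2}$ over swaps is at most $\Pi^2$, and that of $e^{Y/4}$ is at most $\Pi$. Therefore $\mathbb Ee^{X/4}\le e^{H(\mathcal F,2m)}$.

The same argument applies to $\sup(\rho-3m\operatorname{dis})$. By Markov's inequality, with probability at least $1-3e^{-x}$, both suprema are at most $4(H(\mathcal F,2m)+x)$ and the probe shows at most $e^{H(\mathcal F,2m)+x}$ patterns.

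Now fix $q$ and condition on $\xi$ and all tasks outside $T_q$. This determines whether epoch $q$ is reached and, if so, the history before it. By Assumption 2, the families obtained by continuing that history with rejections form a fixed increasing sequence. Every $\mathcal B_t$ in the epoch belongs to this sequence.

For each integer $j\ge1$, let $\mathcal F_j$ be the union of those families in the sequence with $H(\cdot,2m)\le j$, omitting empty unions. Monotone convergence gives $H(\mathcal F_j,2m)\le j$. Apply the bound above to $\mathcal F_j$ with $x=j+\lambda_q$.

Since $2m\le n/(q+1)$, we have $\mathcal B_t\subseteq\mathcal F_j$ for some $j\le h-\lambda_q+1$. For this $j$ we get $j+x\le2h$, because $\lambda_q>2$. This proves the stated bounds. The total failure probability is at most $3\sum_{q\ge0}\sum_{j\ge1}e^{-j-\lambda_q}<\alpha/2$. ∎

### A.3 Geometry of the tree

**Lemma A3.** *Let $A$ be the root.*

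*(a) A node of finite scale $\nu$ is at distance at least $4^\nu$ from $A$ and from every other node of scale $\nu$.*

*(b) Scales strictly increase along the path from a node $B$ to $A$. Every finite scale $\nu$ on this path satisfies $4^\nu\le3\rho(B,A)$.*

*Proof.* For $\nu=0$, part (a) holds because nodes have distinct patterns. For $\nu\ge1$, it follows from the minimality of the scale of the later node.

Scales increase by construction. Write the path as $B=B^0,\dots,B^l=A$. It suffices to bound the scale of $B^{l-1}$, and part (a) does this when $l=1$.

For $l\ge2$, let $\nu$ be the scale of $B^{l-2}$. Its parent is not the root, so $\rho(B^{l-2},A)\ge4^{\nu+1}$. Summing edge lengths gives

$$\rho(B,B^{l-2})\le\tfrac13\,4^{\nu+1},\qquad \rho(B,B^{l-1})\le\tfrac43\,4^{\nu+1}.$$

The first inequality implies $4^{\nu+1}\le\frac32\rho(B,A)$. The second then implies $\rho(B^{l-1},A)\le3\rho(B,A)$. Apply (a) to $B^{l-1}$. ∎

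### A.4 Proof of the main guarantee

*Proof of Theorem 1.* **The good event.** Condition on $\xi$ and all probes. At any query, the tuple $(i_0,\dots,i_p)$ determines all queries so far, with their labels and stages. To see this, run epoch $0$ with rejections until its $i_0$-th non-root node appears, and promote that node. This recovers the round and the position of the promotion. Repeat for the later epochs, stopping at node $i_p$.

The costs $c$ of these tuples satisfy

$$\sum_{p\ge0}\ \sum_{i_0,\dots,i_p\ge1}e^{-c}=\sum_{p\ge0}\prod_{q=0}^p\Big(e^{-2\lambda_q}\sum_{i\ge1}i^{-4}\Big)\le\sum_{p\ge0}2^{-p-1}=1.$$

So at most $e^b$ tuples have $c\le b$. Labels never repeat, and $2\le L\le c/2$ because $u\le i_p$. Hence, conditional also on the blocks of the other stages, stage $k$ faces a $2^k$-bounded analyst.

There are at most $G$ finite scales, so

$$\theta\le G\sum_{q\ge0}\sum_{u\ge1}\frac{e^{-\lambda_q}}{u^2}\le\frac{3\alpha}{50G^3}.$$

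Only stages $k\le G$ are used. Lemma A1 thus holds for all of them outside an event of probability $8G^3\theta<\alpha/2$. From now on, assume this and the conclusion of Lemma A2.

**Validity and progress.** Gains telescope along the tree, so every node satisfies $|\hat\Delta(B)-\Delta(B,A)|\le R(B)$, where $A$ is the root. At a promotion, $\hat\Delta>\gamma+3R$, and therefore

$$\gamma<\hat\Delta-R\le\Delta(B,A)\le\hat\Delta+R\le2(\hat\Delta-R).$$

This proves (a). Summing over promotions proves (b).

**Power.** Fix a round $t$ with $y_t=0$. Write $p=p_{t-1}$, $A=A_{t-1}$, $\Lambda=\Lambda_t$ and $g=\ln\Lambda>1$. Let $m$ and $h$ be as in Lemma A2, so that $(p+1)h\le\Lambda$.

We may assume $n\ge c_1g^6\Lambda$ for a large universal $c_1$. Otherwise (3) exceeds one, once $c_0\ge c_1$. Then $m_q\ge1$ for all $q\le p$, and

$$1/m\lesssim(p+1)g^2/n,\qquad h/m\lesssim g^2\Lambda/n. \tag{10}$$

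Lemma A2 gives $\lambda_q+2\ln i_q\le5\Lambda/(q+1)$ for every $q\le p$. Every query so far therefore has

$$c\le10\Lambda(1+\ln(p+1))\le20g\Lambda.$$

Its stage satisfies $2^k\le40g\Lambda$ and $k\lesssim g$. By the choice of $c_1$, it also satisfies $2^k\le N_k$ and $N_k\gtrsim n/g^3$. So the gate is still running, and Lemma A1 bounds the radius of every edge by

$$r\lesssim g^{5/2}\sqrt{\frac{L\,Qf^2}n}+\frac{g^5\Lambda}n. \tag{11}$$

Let $B$ be a candidate of round $t$, and let $B^0$ be the node with the same probe pattern. This node is the root or was rejected, so $\Delta(B^0,A)\le\gamma+4R(B^0)$. By (9),

$$\Delta(B,A)\le\gamma+4R(B^0)+8h/m. \tag{12}$$

It remains to sum (11) along the path from $B^0$ to $A$. Give each edge the scale of its child. These scales are distinct. By Lemma A3 and (9), an edge of scale $\nu$ satisfies

$$4^\nu\le9md+24h,\qquad Qf^2\le(12\cdot4^\nu+8h)/m. \tag{13}$$

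*Edges with $4^\nu<48h$.* There are $O(g)$ of them. Each has $Qf^2\lesssim h/m$ and $L\le5h$. By (10), $h/\sqrt{mn}\lesssim g\Lambda/n$. Their radii therefore sum to $O(g^6\Lambda/n)$.

*Edges with $4^\nu\ge48h$.* Put $x_\nu=2^\nu/\sqrt{18m}$. By (13), $x_\nu\le\sqrt d$ and $Qf^2\lesssim x_\nu^2$. By Lemma A3(a) and (9), two nodes of scale $\nu$ have disagreement at least $(4^\nu-8h)/(3m)>x_\nu^2$. There are thus at most $M(\mathcal B_t,x_\nu^2)$ such nodes, and

$$\sqrt{L\,Qf^2}\lesssim x_\nu\Big(\sqrt{\lambda_p}+\sqrt{\ln M(\mathcal B_t,x_\nu^2)}\Big)\le2\int_{x_\nu/2}^{x_\nu}\Big(\sqrt{\lambda_p}+\sqrt{\ln M(\mathcal B_t,x^2)}\Big)dx.$$

These intervals have disjoint interiors. So the first terms in (11) sum to at most a constant times

$$g^{5/2}\big(\mathcal E(\mathcal B_t,d)+\sqrt{d\lambda_p}\big)/\sqrt n. \tag{14}$$

For the second terms, only $O(g)$ scales have $2^\nu\le g^{5/2}\Lambda$, and they contribute $O(g^6\Lambda/n)$. At every other scale,

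$$g^5\Lambda/n\le g^{5/2}2^\nu/\sqrt{mn}\lesssim g^{5/2}x_\nu/\sqrt n.$$

Since $\sum_\nu x_\nu\le2\sqrt d$, these terms are absorbed by (14).

Substituting in (12) and using (10) gives $\Delta(B,A)\le\Delta_{\min}$ for a universal $c_0$. This proves (c). ∎

### A.5 The minimum detectable improvement

*Proof of Proposition 1.* In each case, the stated upper bound is trivial if our bound on $\Lambda_t$ exceeds $n$. We may therefore assume $\ln\Lambda_t\le\ln n$.

(a) Adding the incumbent raises the VC dimension by at most one. A class of VC dimension $v'$ has at most $(n+1)^{v'}$ patterns on $n$ points, by Sauer's lemma. For $0<r\le1$ it satisfies $M(\cdot,r)\le e(v'+1)(2e/r)^{v'}$ (Haussler, 1995). Hence

$$\Lambda_t=\tilde O((p+1)v),\qquad \mathcal E(\mathcal B_t,d)\lesssim\sqrt{vd\ln(e/d)}.$$

For $d\ge1/n$, the last logarithm is at most $\ln(en)$. For $d<1/n$, the entropy term is $\tilde O(\sqrt v/n)$ by monotonicity. Substitute in (3).

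(b) Every promotion gains more than $\gamma$, and $V$ takes values in $[0,1]$. Thus $p\le\sqrt{n/v}$. Apply (a).

(c) For $t'\le t$, both $H(\mathcal B_{t'},\cdot)$ and $\ln M(\mathcal B_{t'},\cdot)$ are at most $\ln(tK+1)$. Under the additional hypothesis, $M(\mathcal B_t,x^2)\le J$ whenever $x^2\ge2r$. Split the entropy integral at $\sqrt{2r}$. ∎

### A.6 Running TRELLIS beside REUSE

Let $\gamma=0$ and split $S$ into $S'$ and $S''$. In each round, first apply REUSE on $S'$ at level $\alpha/2$. If it promotes nothing, apply TRELLIS on $S''$ at level $\alpha/2$. Either kind of promotion starts a new epoch and adds its own lower bound to the certificate.

The proof of Theorem 1 of Sun et al. covers all decision histories, however they are generated. Their tests therefore remain valid.

For TRELLIS, condition also on $S'$. When REUSE ends epoch $q$, define $i_q$ as the number of nodes including the root. The tuple still determines the history: run epoch $q$ until REUSE promotes or the $i_q$-th non-root node appears. Also, $i_q$ is still at most the number of probe patterns. The proofs in A.2 and A.4 then apply unchanged.

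The combined gate satisfies (a), the first inequality in (b), and (c) with $|S''|$ in place of $n$. It also promotes whenever the REUSE test passes on $S'$. Taking $|S''|=\lfloor n/\ln n\rfloor$ preserves the first-order threshold in Proposition 1 of Sun et al., and changes ours only by logarithmic factors.

### A.7 Lower bound for arbitrary gates

The next lemma is the qualitative form of Lemma 2.5 of Gravin et al. (2022). We include its proof for completeness.

**Lemma A4.** *For every integer $U\ge1$ and every $\zeta>0$, there is a bounded random sequence of positive integers $x_1<\dots<x_U$ with the following property. The $U$ sequences obtained by deleting one entry have laws pairwise within $\zeta$ in total variation.*

*Proof.* The case $U=1$ is trivial. Let $z_1<\dots<z_{U-1}\le Z$ have the property with $\zeta/2$, and fix an integer $D\ge\max\{2,4/\zeta\}$.

For a sequence $z'$, let $\Gamma(z')$ be the random sequence whose first entry is uniform on $\{1,\dots,D^{Z+1}\}$ and whose $i$-th gap is independently uniform on $\{1,\dots,D^{z'_i}\}$. Take $x=\Gamma(z)$, and write $z^{-i}$ for $z$ with entry $i$ deleted.

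Suppose $a<a'$. Adding an independent integer in $[1,D^a]$ to a uniform integer in $[1,D^{a'}]$ changes its law by at most $1/D$. Deleting $x_1$ adds the first gap to the first entry, so the result is within $1/D$ of $\Gamma(z^{-1})$. Deleting $x_j$, for $1<j<U$, adds gap $j-1$ to gap $j$, so the result is within $1/D$ of $\Gamma(z^{-(j-1)})$. Deleting $x_U$ gives exactly $\Gamma(z^{-(U-1)})$.

Applying $\Gamma$ cannot increase total variation. The pairwise distances are thus at most $2/D+\zeta/2\le\zeta$. ∎

*Proof of Theorem 2.* We construct one instance with gain $\frac1{40}\sqrt{dv/n}$ and one with gain $pv/(64n)$. The larger of these is at least the gain in the theorem. Call either outcome in the theorem an *error*.

In both instances, the proposer goes through a finite list in each epoch, submitting $K$ copies of one candidate per round. If the list runs out, a false promotion occurs, or the construction ends, it repeats its last candidate forever. We draw each instance at random. A fixed instance follows by averaging.

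**The term $\sqrt{dv/n}$.** This is Assouad's argument. Draw $\vartheta$ uniformly from $\{\pm1\}^v$ and put $\beta=\frac1{10}\sqrt{v/(nd)}\le\frac1{10}$.

With probability $1-d$, a task is one that every system fails. Otherwise it is a triple $(i,y,u)$. Here $i$ is uniform on $\{1,\dots,v\}$, the sign $y$ equals $\vartheta_i$ with probability $(1+\beta)/2$, and $u$ is independently uniform on $[0,1]$.

The system $A_0$ passes when $u\le\frac12+\frac\beta4$. For $z\in\{\pm1\}^v$, the candidate $B_z$ passes when $y=z_i$. This family has VC dimension $v$, and all disagreements are at most $d$. If $F(z)$ is the fraction of coordinates on which $z$ and $\vartheta$ agree, then

$$\Delta(B_z,A_0)=d\beta\big(F(z)-\tfrac34\big).$$

The candidate $B_\vartheta$ has gain $\frac1{40}\sqrt{dv/n}$. Let $\hat z$ index the first promoted candidate, with an arbitrary fixed value if there is none. A run without error has $F(\hat z)>3/4$.

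Flipping one coordinate of $\vartheta$ changes the law of $S$ by relative entropy

$$\frac{nd}v\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac3{100}.$$

By Pinsker's inequality, the total variation is at most $1/8$. Hence $\mathbb EF(\hat z)\le9/16$, and Markov's inequality gives $\mathbb P(F(\hat z)>3/4)\le3/4$.

**The term $pv/n$.** We show that each true promotion must identify more than $v/2$ new tasks of $S$, in a region that contains too few of them. Put

$$\varepsilon=\frac{pv}{8n},\qquad U=16p,\qquad \zeta=\frac1{12pvU}.$$

Then $p\varepsilon\le1/8$. Let $Z$ bound the entries in Lemma A4 for these $U$ and $\zeta$.

*Tasks.* The distribution is Lebesgue measure on $[0,1-\varepsilon]$, together with $vU$ atoms of mass $\varepsilon/(vU)$ each. Atom $(i,a)$, for $i\le v$ and $a\le U$, is the task $(i,a,\kappa_{i,a})$. The keys $\kappa_{i,a}$ are independent and uniform in $\mathbb Z_{Z+1}^p$. The atoms with the same $i$ form a *group*. All atoms start out *active*. The system $A_0$ passes exactly on $[0,3\varepsilon/4]$.

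*Candidates.* In epoch $q\in\{0,\dots,p-1\}$, the proposer draws fresh independent sequences $x_i=(x_{i,a})_{a\le U}$ from Lemma A4. It lists all candidates $B_z$, $z\in\{0,\dots,Z\}^v$, in a fixed order. With $A$ the incumbent, $B_z$ behaves as follows.

- On the interval, it passes exactly on $[0,\phi]$, where $\phi=V(A)-3\varepsilon/4$.
- It fails on inactive atoms.
- It passes an active atom $(i,a)$ exactly when $\mathbf 1\{x_{i,a}\le z_i\}=\mathbf 1\{a\le U/2\}$.

The description of $B_z$ contains $q$, $z$, $\phi$, the active set, and the masked values $x_{i,a}+\kappa_{i,a}(q)\bmod(Z+1)$ for the active atoms. The candidate recovers $x_{i,a}$ from the key in the task. Two tasks of one group admit at most three outcome patterns, so the family has VC dimension at most $v$.

Let $F(z)$ be the fraction of all atoms that $B_z$ passes. Then

$$\Delta(B_z,A)=\varepsilon\big(F(z)-\tfrac34\big)\le\varepsilon/4.$$

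As long as all promotions are true, $0\le\phi\le p\varepsilon/4\le1-\varepsilon$, so the candidates are well defined. They differ from the incumbent on at most $3\varepsilon/4$ of the interval. Their disagreement with it is thus at most $2\varepsilon\le d$.

*Removing atoms.* Let $\hat z$ index the promoted candidate, with $\hat z=0$ if there is none. Put $j_i=|\{a:x_{i,a}\le\hat z_i\}|$. Call group $i$ *cut* if $0<j_i<U$. In each cut group, the proposer deactivates atoms $(i,j_i)$ and $(i,j_i+1)$.

In every epoch, at least $7/8$ of each group is active. The choice $z_i=x_{i,U/2}$ passes all active atoms, so its gain is at least $\varepsilon/8=pv/(64n)$. To avoid an error, the gate must therefore promote a candidate with $F(\hat z)>3/4$. A candidate passes at most half of an uncut group. So more than $v/2$ groups must be cut.

*Each cut identifies a sampled atom.* Condition on $S$, the gate's randomness, and the sequences and key coordinates of earlier epochs. This fixes the active set and $\phi$. The current masked values of unsampled atoms are uniform and independent of the current sequences. Hence $\hat z$ depends on these sequences only through their entries at atoms that are both active and sampled.

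Fix $i$ and $0<j<U$ such that neither $(i,j)$ nor $(i,j+1)$ is such an atom. Then

$$\mathbb P(j_i=j)=\mathbb P(x_{i,j}\le\hat z_i)-\mathbb P(x_{i,j+1}\le\hat z_i)\le\zeta.$$

Indeed, the two probabilities come from one randomized test, applied to $x_i$ with entry $j+1$ deleted and with entry $j$ deleted. The test computes $\hat z_i$ from the other entries and compares it with the entry in position $j$.

Take a union bound over epochs, groups and positions. With probability at least $1-pvU\zeta=11/12$, every cut removes an active sampled atom. On this event, a run without error removes more than $pv/2$ distinct sampled atoms.

The expected number of tasks of $S$ that are atoms is $n\varepsilon=pv/8$. By Markov's inequality, this number exceeds $pv/2$ with probability at most $1/4$. So the gate avoids an error with probability at most $1/12+1/4=1/3$. ∎
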